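\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,xspace,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\diff}{\ensuremath{\mathtt{diff}}\xspace}
\newcommand{\ARRAY}{\ensuremath{\mathtt{ARRAY}}\xspace}
\newcommand{\INDEX}{\ensuremath{\mathtt{INDEX}}\xspace}
\newcommand{\ELEM}{\ensuremath{\mathtt{ELEM}}\xspace}
\newcommand{\AXEXT}{\ensuremath{\mathcal{AX}_{\mathrm{ext}}}\xspace}
\newcommand{\AXDIFF}{\ensuremath{\mathcal{AX}_{\mathtt{diff}}}\xspace}
\newcommand{\AXINV}{\ensuremath{\mathcal{AX}_{\mathrm{inv}}}\xspace}
\newcommand{\cM}{\mathcal M}
\newcommand{\cN}{\mathcal N}
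\newcommand{\II}{\mathbb I}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\UU}{\mathbb U}
\newcommand{\FF}{\mathbb F_3}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\uc}{\underline c}

\title{Lower Bounds on Choice in\\ Quantifier-free Interpolation of Arrays}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bruttomesso, Ghilardi, and Ranise obtained quantifier-free interpolants for extensional arrays by adding a function \diff that chooses an index at which two arrays differ. We ask whether this choice can be avoided, or made only rarely, with the help of \emph{choice-free} operations, i.e.\ operations that commute with all permutations of the indexes and of the elements. Constant arrays, pointwise conditionals, and cardinalities are examples. We allow infinitely many such operations, computable or not, provided that their arity is bounded and that each auxiliary sort consists of pure values (such as integers) or of one-dimensional maps.

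Under these conditions, and for each fixed arity bound, we prove two lower bounds.
\begin{enumerate}[(1)]
\item Without \diff, quantifier-free interpolation fails. With \diff, there are problems of size $O(n)$ whose interpolants must nest \diff to depth $n$ and, when written without sharing, contain it at least $2^{n-1}$ times.
\item Over finite index and element sorts of total size $m$, large enough for the problem at hand, \diff may be replaced by arbitrary index- or element-valued functions of bounded arity. Some problems with $O(n)$ writes still need $\Omega(n/\log m)$ distinct applications of these functions.
\end{enumerate}
In the other direction, every \diff-free problem has an interpolant whose truth value does not depend on the interpretation of \diff. This yields a choice-free theory of unbounded arity that has quantifier-free interpolation and a decidable quantifier-free fragment.
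\end{abstract}

\tableofcontents

\section{Introduction}

An interpolant for an inconsistent pair of formulae $A,B$ is a consequence of $A$ that contradicts $B$ and mentions only what the two have in common. Model checkers use interpolants as candidate invariants~\cite{McM05}, and for this purpose they should be free of quantifiers. The extensional theory of arrays \AXEXT, with its operations $rd$ and $wr$, does not always provide such interpolants~\cite{KMZ06}. Bruttomesso, Ghilardi, and Ranise~\cite{BGR12} repaired it with a single new symbol, subject to the axiom
\begin{equation}\label{eq:diff}
\forall a,b.\quad a\neq b\ \rightarrow\ rd(a,\diff(a,b))\neq rd(b,\diff(a,b)).
\end{equation}
They proved that the resulting theory \AXDIFF has quantifier-free interpolation.

The new symbol differs in nature from the old ones. Reading and writing treat all indexes alike and all elements alike, whereas \diff must select one of several indexes that may be perfectly interchangeable. Moreover, to get hold of $n$ differences between two arrays, one finds a difference, overwrites it, and starts again. The terms so obtained nest \diff $n$ times and have exponential length.

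Neither feature is obviously necessary. The usual counterexample to interpolation in \AXEXT asks for a formula saying that two arrays differ in at most one position. A function that \emph{counts} differences expresses this, and its generalization to $n$ positions, without selecting anything. Counting is in fact enough for some expressive array languages~\cite{RR26}. One may therefore hope to replace \diff by a good stock of operations such as cardinalities, constant arrays, pointwise conditionals, sets of indexes, and multisets of values. Failing that, one may hope that these operations, or a better Skolem function, would leave only a few choices to be made.

The obstacle to both hopes can be seen with three arrays. Regard them as the columns of a table with $27$ rows, where each column takes three values of its own, labelled $0,1,2$. In a first table, every triple of labels occurs once. In a second table, only the triples whose sum is divisible by $3$ occur, three times each. Any two columns look the same in both tables, so an operation that inspects two arrays and makes no choice cannot tell the tables apart. We shall see that no \emph{composition} of such operations can, because none of them is able to store information about two columns in a single result. Quantitative bounds then come from putting many such tables together.

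\subsection{Contributions}

We call an operation \emph{choice-free} if it commutes with all permutations of the indexes and of the elements. Auxiliary sorts may contain pure values, which permutations leave untouched, or maps between indexes, elements, and pure values; we call such expansions \emph{monadic}. The \emph{width} of an operation is the number of its arguments that are arrays or other maps.

Our first result (Theorem~\ref{thm:diff} and Corollary~\ref{cor:theories}) is that no monadic choice-free extension of \AXEXT of bounded width has quantifier-free interpolation. More precisely, for each $k\geq3$ and $n\geq 1$ we give two conjunctions of \AXEXT-literals, of size $O(k3^kn)$, that share $k$ arrays. Suppose that an interpolant may use \diff together with any choice-free operations of width less than $k$. Then it must nest \diff to depth $n$ and contain at least $2^{n-1}$ occurrences of it. This holds even if \diff is known to return the least difference. For fixed $k$, plain \AXDIFF achieves depth $O(n)$ and length $2^{O(n)}$ on these problems. The bound on length counts repeated subterms repeatedly, while the bound on depth also holds when subterms are shared.

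Our second result (Theorem~\ref{thm:witness}) allows any Skolem functions in place of \diff. They may be arbitrary functions of width less than $k$ that return an index or an element. For fixed $k$, over large enough finite sorts of total size $m$, a problem with $O(n)$ writes still needs $\Omega(n/\log m)$ distinct applications of them. The proof turns an interpolant into a multiparty communication protocol.

Finally, we show that the choices need not affect the truth value of the interpolant. The formulae of \AXDIFF that are independent of the interpretation of \diff are closed under interpolation (Theorem~\ref{thm:invariant}). Consequently, among monadic extensions of \AXEXT, any two of the three properties
\begin{center}
quantifier-free interpolation,\qquad bounded width,\qquad absence of choice
\end{center}
can be had together with a decidable quantifier-free fragment, but all three cannot be had at all.

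\subsection{Plan of the paper}

Section~\ref{sec:prelim} fixes notation and states the two known results on which we rely. Section~\ref{sec:choicefree} defines choice-free extensions. Section~\ref{sec:tables} constructs the interpolation problems and determines what choice-free terms can compute on them. The lower bounds are proved in Sections~\ref{sec:diff} and~\ref{sec:witness}. Section~\ref{sec:limits} contains the positive result and examines the hypotheses of the lower bounds. Section~\ref{sec:related} discusses related work and open questions.

\section{Formal preliminaries}\label{sec:prelim}

We work in many-sorted first-order logic with equality, and use free constants and free variables interchangeably. We write $[n]$ for $\{1,\dots,n\}$ and $\FF$ for the field with three elements.

\subsection{Theories of arrays, constraints, interpolants}

The theory \AXEXT has sorts \ARRAY, \INDEX, \ELEM and the axioms
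\begin{align*}
&\forall a,i,e.\quad rd(wr(a,i,e),i)=e,\\
&\forall a,i,j,e.\quad i\neq j\rightarrow rd(wr(a,i,e),j)=rd(a,j),\\
&\forall a,b.\quad a\neq b\rightarrow\exists i.\ rd(a,i)\neq rd(b,i).
\end{align*}
Adding \diff and axiom~\eqref{eq:diff} gives \AXDIFF. A model is \emph{standard} if its arrays are all the functions from indexes to elements, $rd$ is application, and $wr$ is update. In any model we put
\[
\Delta(a,b)\equiv\{i\mid rd(a,i)\neq rd(b,i)\}.
\]
Following~\cite{BGR12}, we call $a$ and $b$ \emph{cardinality dependent} if this set is finite. This is an equivalence relation.

A \emph{constraint} is a finite conjunction of literals, and its size is its number of symbols. Let $A,B$ be quantifier-free formulae whose conjunction is unsatisfiable in a theory $T$. An \emph{interpolant} for $A,B$ is a quantifier-free formula $\theta$ such that $T\vdash A\rightarrow\theta$, $T\vdash\theta\rightarrow\neg B$, and every free constant of $\theta$ occurs in both $A$ and $B$. All symbols of $T$ may be used in $\theta$. The theory \emph{has quantifier-free interpolation} if every such pair has an interpolant.

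\begin{theorem}[\cite{BGR12}]\label{thm:bgr}
\AXDIFF has quantifier-free interpolation, and the \AXDIFF-satisfiability of quantifier-free formulae is decidable.
\end{theorem}

Our lower bounds hold for a weaker notion. We say that $\theta$ is an \emph{interpolant over} a structure $\cM$ if the two implications are merely true in $\cM$, under all values of the free constants. An interpolant in $T$ is an interpolant over every model of $T$.

\subsection{Iterated differences}\label{subsec:iterated}

The \emph{length} of a term or formula is the number of nodes of its syntax tree. Its \emph{\diff-depth} is the largest number of occurrences of \diff along a branch of that tree. For array constants $a,b$, consider the following well-known terms (see~\cite{TW16,HS18,GGK21}):
\[
b_0\equiv b,\qquad d_p\equiv\diff(a,b_{p-1}),\qquad b_p\equiv wr(b_{p-1},d_p,rd(a,d_p))\qquad(p\geq1).
\]
Each step removes one difference from $a$, as long as one is left. Hence the statement $|\Delta(a,b)|=p$ is expressed in \AXDIFF by $a=b_p\wedge a\neq b_{p-1}$, where the second conjunct is omitted for $p=0$. When it holds, $d_1,\dots,d_p$ enumerate $\Delta(a,b)$ without repetition. The terms $b_p$ and $d_p$ have \diff-depth $p$ and length $O(3^p)$.

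\subsection{A result from communication complexity}

In the \emph{number-on-the-forehead} model~\cite{CFL83} there are $k$ players and $k$ inputs, and player $j$ sees all inputs except the $j$-th. The players write bits on a common board. The contents of the board determine who writes next and, at the end, the answer. The cost of a protocol is the largest number of bits written on any input. In the \emph{disjointness} problem, the inputs are sets $X_1,\dots,X_k\subseteq[n]$, and the question is whether $X_1\cap\dots\cap X_k$ is empty.

\begin{theorem}[Rao and Yehudayoff~\cite{RY15}]\label{thm:ry}
Every deterministic $k$-party number-on-the-forehead protocol for disjointness on $[n]$ has cost $\Omega(n/4^k)$.
\end{theorem}

This result is used only in Section~\ref{sec:witness}.

\section{Choice-free Extensions of the Theory of Arrays}\label{sec:choicefree}

Take a standard model of \AXEXT with disjoint sets $\II$ of indexes and $\EE$ of elements. Let $\PP$ be a further set, disjoint from both and containing the two truth values. Its members are the \emph{pure values}, and the members of $\UU\equiv\II\cup\EE\cup\PP$ are the \emph{scalars}.

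A \emph{renaming} is a permutation $\pi$ of $\UU$ that preserves $\II$ and $\EE$ and fixes every pure value. It acts on scalars by application, and on a map $f$ between sets of scalars by $\pi f\equiv\pi\circ f\circ\pi^{-1}$.

\begin{definition}
A sort is \emph{scalar} if it is \INDEX or \ELEM, or is interpreted as a set of pure values. A \emph{map sort} is a sort interpreted as a set, closed under renamings, of maps from one scalar sort to one scalar sort. A \emph{monadic expansion} of a standard model is an expansion by new sorts and symbols in which every sort is a scalar sort or a map sort.
\end{definition}

Thus \ARRAY is a map sort. So are the sorts of Boolean or integer arrays, sets of indexes, sets and multisets of elements, permutations of the indexes, and maps from elements to indexes. A binary relation on indexes, on the other hand, is not a map of this kind.

We regard predicates, including equality, as functions into the truth values, and connectives as functions on the truth values. A quantifier-free formula is then a special case of a term.

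\begin{definition}
The \emph{width} of a symbol is the number of its arguments that have a map sort. A symbol $F$ is \emph{choice-free} in a monadic expansion if
\[
F(\pi o_1,\dots,\pi o_l)=\pi F(o_1,\dots,o_l)
\]
for all arguments $o_1,\dots,o_l$ and all renamings $\pi$.
\end{definition}

Width is at most arity, since scalar arguments are not counted. The symbols $rd$ and $wr$, equality, and the connectives are choice-free and have width at most $2$. Renamings are automorphisms of the standard model, so every operation definable in it without parameters is choice-free. The following operations are choice-free too:
\begin{itemize}
\item the constant array with a given value, if-then-else on any sort, and the pointwise conditional that takes $c(i)$ where $a(i)=b(i)$ and $d(i)$ elsewhere;
\item the set $\Delta(a,b)$, the Boolean operations on sets, and the cardinality of a set;
\item the range of an array, the multiset of its values, and the predicates ``$a$ is injective'' and ``$a$ is a permutation of $b$'';
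\item composition and iteration of maps, and every operation on pure values.
\end{itemize}
No interpretation of \diff is choice-free once there are two indexes and two elements. Indeed, two different constant arrays are fixed by all permutations of $\II$, but no index is.

\begin{definition}\label{def:extension}
A theory $T\supseteq\AXEXT$ is a \emph{monadic choice-free extension} if, for every $m$, it has a model in which all symbols are choice-free and which is a monadic expansion of a standard model with at least $m$ indexes and $m$ elements. It has \emph{width at most $r$} if all symbols have width at most $r$ in these models.
\end{definition}

One such model with infinitely many indexes and elements is enough. The signature of $T$ may be infinite, and neither its axioms nor its operations need be computable.

\section{Tables and their Templates}\label{sec:tables}

Fix $k\geq3$ and $n\geq1$, and put $N\equiv3^kn$. We call a monadic expansion \emph{large enough} if it has at least $N$ indexes and more than $3kn$ elements. Throughout this section, $\cM$ is such an expansion.

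\subsection{A family of tables}

For $\beta\in\{0,1\}^k$, define the linear map $L_\beta:\FF^k\to\FF^k$ by
\[
L_\beta(y)_j\equiv y_j-\beta_j\,y_{j+1}\qquad(j\in[k]),
\]
where subscripts are read cyclically. We write $\mathbf 0$ and $\mathbf 1$ for the all-zero and all-one vectors.

\begin{lemma}\label{lem:linear}
If $\beta\neq\mathbf 1$, then $L_\beta$ is a bijection. The kernel of $L_{\mathbf 1}$ consists of the three multiples of $\mathbf 1$.
\end{lemma}
\begin{proof}
A vector $y$ is in the kernel iff $y_j=\beta_jy_{j+1}$ for all $j$. If $\beta_h=0$, this gives $y_h=0$, then $y_{h-1}=0$, and so on around the cycle. If $\beta=\mathbf 1$, it says that all coordinates are equal.
\end{proof}

Choose in $\cM$ pairwise distinct indexes and pairwise distinct elements
\[
\langle g,y\rangle\in\II\quad(g\in[n],\ y\in\FF^k),\qquad\qquad
\langle g,j,v\rangle\in\EE\quad(g\in[n],\ j\in[k],\ v\in\FF),
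\]
and one more element $*$. The chosen indexes and elements with first component $g$ form \emph{block} $g$. An \emph{instance} is a tuple $x=(x^1,\dots,x^n)$ of vectors $x^g\in\{0,1\}^k$. Its \emph{table} is the tuple of arrays $\uc^x=(c^x_1,\dots,c^x_k)$ given by
\[
c_j^x(\langle g,y\rangle)\equiv\langle g,j,L_{x^g}(y)_j\rangle,
\qquad c_j^x(i)\equiv *\ \text{ if $i$ is in no block}.
\]
Note that $\Delta(c_1^x,c_2^x)$ consists of the $N$ chosen indexes. Note also that the column $c_j^x$ depends only on the bits $x_j^1,\dots,x_j^n$.

\subsection{Two interpolation problems}

Let $c_1,\dots,c_k$ be array constants. The \emph{row} of an index $i$ is the tuple $(rd(c_1,i),\dots,rd(c_k,i))$. Number the pairs $(g,y)\in[n]\times\FF^k$ from $1$ to $N$. For an instance $x$, the constraint $\Tab(x)$ has auxiliary constants $z_p,i_p,e_{g,j,v}$ and the following literals:
\begin{align}
&z_0=c_2,\qquad z_N=c_1,\label{eq:t1}\\
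&z_p=wr(z_{p-1},i_p,rd(c_1,i_p)),\qquad rd(z_{p-1},i_p)\neq rd(c_1,i_p)\qquad(p\in[N]),\label{eq:t2}\\
&rd(c_j,i_p)=e_{g,j,v}\qquad\text{if $(g,y)$ is the $p$-th pair and $v=L_{x^g}(y)_j$},\label{eq:t3}\\
&e_{g,j,v}\neq e_{g,j,v'}\qquad(v\neq v').\label{eq:t4}
\end{align}
Its size is $O(kN)$, and it contains $N$ writes. By~\eqref{eq:t2}, $\Delta(c_1,z_p)$ is obtained from $\Delta(c_1,z_{p-1})$ by deleting its member $i_p$. So \eqref{eq:t1} and~\eqref{eq:t2} hold for suitable $z_0,\dots,z_N$ exactly when $i_1,\dots,i_N$ enumerate $\Delta(c_1,c_2)$ without repetition.

We say that a table \emph{satisfies} a constraint if it does so for some values of the auxiliary constants. Clearly $\uc^x$ satisfies $\Tab(x)$.

For the first problem, take the instances $x_A\equiv(\mathbf 1,\dots,\mathbf 1,\mathbf 1)$ and $x_B\equiv(\mathbf 1,\dots,\mathbf 1,\mathbf 0)$, which differ only in block $n$. Put
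\[
A_n\equiv\Tab(x_A),\qquad B_n\equiv\Tab(x_B),
\]
with disjoint auxiliary constants on the two sides.

For the second problem, let $A'_n$ be $\Tab(\mathbf 0,\dots,\mathbf 0)$ together with literals saying that all the $e_{g,j,v}$ are distinct. With fresh index constants $i,i'$, put
\[
B'\ \equiv\ i\neq i'\ \wedge\ rd(c_1,i)\neq rd(c_2,i)\ \wedge\ \bigwedge_{j=1}^k rd(c_j,i)=rd(c_j,i').
\]
In both problems the shared constants are $c_1,\dots,c_k$, and \diff does not occur.

\begin{lemma}\label{lem:problems}
Both $A_n\wedge B_n$ and $A'_n\wedge B'$ are \AXEXT-unsatisfiable. Moreover, $\uc^x$ satisfies $B'$ if $x^g=\mathbf 1$ for some $g$, and it satisfies $A'_n$ otherwise.
\end{lemma}
\begin{proof}
Under $A_n$, Lemma~\ref{lem:linear} and~\eqref{eq:t3} partition $\Delta(c_1,c_2)$ into triples of indexes with equal rows. Hence the number of times that any row occurs on $\Delta(c_1,c_2)$ is divisible by $3$. Under $B_n$, the set $\Delta(c_1,c_2)$ is partitioned into such triples and $3^k$ further indexes. The rows of the latter are pairwise distinct by~\eqref{eq:t4}, so the multiplicity of each of them is $1$ modulo $3$.

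Under $A'_n$, different members of $\Delta(c_1,c_2)$ have different rows, and $B'$ asserts the contrary.

If $x^g=\mathbf 1$, then the indexes $\langle g,\mathbf 0\rangle$ and $\langle g,\mathbf 1\rangle$ witness $B'$. Otherwise every $L_{x^g}$ is a bijection. We then satisfy $A'_n$ by giving $e_{g,j,v}$ the value $\langle g,j,v\rangle$, and $i_p$ the value $\langle g,L_{x^g}^{-1}(y)\rangle$, where $(g,y)$ is the $p$-th pair.
\end{proof}

\subsection{Templates}

We now describe everything that choice-free terms can compute from a table when they are given scalars from some of its blocks. Let $S\subseteq[n]$ be the set of these blocks. The other blocks, and the scalars in them, are called \emph{hidden}. Let $\UU_S$ be the set of all scalars that are not hidden; it includes $\PP$ and $*$.

If $S\neq[n]$, the hidden scalars fall into $k+1$ \emph{kinds}. Kind $0$ consists of the hidden indexes, and kind $j\in[k]$ consists of the hidden elements of the form $\langle g,j,v\rangle$. If $S=[n]$, there are no kinds.

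\begin{definition}
An \emph{$S$-template} $\tau$ has one of two forms. In each case it has a \emph{value} $\tau^x$ at every instance $x$.
\begin{enumerate}[(i)]
\item A \emph{scalar template} is a member of $\UU_S$. It is its own value.
\item A \emph{map template} on a scalar sort $X$ consists of a map $X\cap\UU_S\to\UU_S$ and, for each kind contained in $X$, one of the following \emph{rules}:
\begin{itemize}
\item \emph{constant}: $u\mapsto u_0$, for some $u_0\in\UU_S$;
\item \emph{identity}: $u\mapsto u$;
\item \emph{column $j$}, allowed only for kind $0$: $u\mapsto c_j^x(u)$.
\end{itemize}
Its value is the map on $X$ that agrees with the given map on $X\cap\UU_S$ and follows the rules on the hidden scalars.
\end{enumerate}
A template has a given sort if all its values have that sort.
\end{definition}

A template mentions at most one column, and its value depends on $x$ only through that column. The next lemma is the main step towards both lower bounds.

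\begin{lemma}[Closure]\label{lem:closure}
Let $F$ be a choice-free symbol of width less than $k$, and let $\tau_1,\dots,\tau_l$ be $S$-templates of its argument sorts. Then there is an $S$-template $\tau$ such that
\[
F(\tau_1^x,\dots,\tau_l^x)=\tau^x\qquad\text{for all instances }x.
\]
\end{lemma}
\begin{proof}
Fewer than $k$ arguments are maps, so some column $h$ is mentioned by none of $\tau_1,\dots,\tau_l$. Call a template \emph{$h$-free} if it does not mention column $h$. Write $0$ for the instance $(\mathbf 0,\dots,\mathbf 0)$, so that $c_j^0(\langle g,y\rangle)=\langle g,j,y_j\rangle$.

\smallskip\noindent\emph{Reduction to the instance $0$.}
Given $x$, let $\beta^g$ be $x^g$ with its $h$-th bit set to $0$. Let $\rho_x$ send each hidden index $\langle g,y\rangle$ to $\langle g,L_{\beta^g}(y)\rangle$ and fix all other scalars. By Lemma~\ref{lem:linear}, $\rho_x$ is a renaming. For $j\neq h$ we have $c_j^x=c_j^0\circ\rho_x$ on the hidden indexes. Since $\rho_x$ preserves each kind and fixes $\UU_S$ and all elements pointwise, it follows that
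\[
\rho_x\,\sigma^x=\sigma^0\qquad\text{for every $h$-free template }\sigma.
\]
Put $o\equiv F(\tau_1^0,\dots,\tau_l^0)$. As $F$ is choice-free, $F(\tau_1^x,\dots,\tau_l^x)=\rho_x^{-1}o$. It is therefore enough to find an $h$-free template $\tau$ with $o=\tau^0$, for then $\rho_x^{-1}o=\tau^x$.

\smallskip\noindent\emph{Symmetries of $o$.}
Let $\Gamma$ be the group generated by the following renamings, where $g,g'$ are hidden blocks, $j\in[k]$, and $\alpha$ is a permutation of $\FF$:
\begin{enumerate}[(a)]
\item apply $\alpha$ to the coordinate $y_j$ of all indexes $\langle g,y\rangle$ and, at the same time, to the component $v$ of the three elements $\langle g,j,v\rangle$;
\item apply $\alpha$ to the component $v$ of the three elements $\langle g,h,v\rangle$, and move nothing else;
\item exchange blocks $g$ and $g'$, by exchanging first components.
\end{enumerate}
The group $\Gamma$ fixes $\UU_S$ pointwise, and its other orbits are the kinds. On the hidden indexes, every generator commutes with $c_j^0$ for each $j\neq h$. Hence $\Gamma$ fixes $\tau_1^0,\dots,\tau_l^0$, and so it fixes $o$.

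If $o$ is a scalar, it follows that $o\in\UU_S$, and we are done. Suppose that $o$ is a map. Then
\begin{equation}\label{eq:equivariant}
o(\gamma u)=\gamma\,o(u)\qquad\text{for all $\gamma\in\Gamma$ and all $u$ in the domain of $o$}.
\end{equation}
In particular, $o(u)$ is fixed by every $\gamma\in\Gamma$ that fixes $u$. We distinguish three cases.
\begin{itemize}
\item Let $u\in\UU_S$. All of $\Gamma$ fixes $u$, so $o(u)\in\UU_S$.
\item Let $u=\langle g,y\rangle$ be a hidden index. Every scalar of another hidden block is moved by a generator (a) of that block, which fixes $u$. In block $g$, the generator (a) for column $j$ and the transposition fixing $y_j$ also fixes $u$. It moves the indexes $\langle g,y'\rangle$ with $y'_j\neq y_j$ and the elements $\langle g,j,v\rangle$ with $v\neq y_j$. Finally, a generator (b) fixes $u$ and moves $\langle g,h,y_h\rangle$. Thus $o(u)$ is in $\UU_S$, or equals $u$, or equals $\langle g,j,y_j\rangle=c_j^0(u)$ for some $j\neq h$.
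\item Let $u=\langle g,j,v\rangle$ be a hidden element. The other hidden blocks are excluded as before. In block $g$, the generator (a) for a column $j'\neq j$ and a $3$-cycle fixes $u$. It moves all indexes of the block and all elements $\langle g,j',v'\rangle$. The generator (a) for column $j$ and the transposition fixing $v$ moves the two remaining elements other than $u$. Thus $o(u)$ is in $\UU_S$ or equals $u$.
\end{itemize}
Choose one scalar $u$ of each kind contained in the domain of $o$. We have shown that $o$ agrees at $u$ with a constant rule, the identity rule, or the rule for a column $j\neq h$. At the instance $0$ this rule commutes with $\Gamma$. So does $o$, by~\eqref{eq:equivariant}. Since the kind is a $\Gamma$-orbit, $o$ follows the rule on the whole kind. Hence $o=\tau^0$ for an $h$-free template $\tau$.
\end{proof}

\begin{proposition}\label{prop:terms}
Let $t(c_1,\dots,c_k,w_1,\dots,w_q)$ be a term built with choice-free symbols of width less than $k$, where $w_1,\dots,w_q$ are scalar variables. Fix a set $S\subseteq[n]$, values $u_1,\dots,u_q\in\UU_S$ for these variables, and a vector $\beta^g\in\{0,1\}^k$ for each $g\in S$. Then there is an $S$-template $\tau$ such that
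\[
t(\uc^x,u_1,\dots,u_q)=\tau^x
\]
for all instances $x$ with $x^g=\beta^g$ for every $g\in S$.
\end{proposition}
\begin{proof}
We use induction on $t$. Each $u_p$ is a scalar template. On the indexes that are not hidden, $c_j^x$ is determined by the vectors $\beta^g$ and takes values in $\UU_S$. On the hidden indexes it follows the rule for column $j$. The induction step is Lemma~\ref{lem:closure}.
\end{proof}

\section{A Lower Bound for Arrays with \texttt{diff}}\label{sec:diff}

By Proposition~\ref{prop:terms}, a formula learns nothing about a block until some application of \diff returns an index from it. If \diff returns the least difference, the blocks can be reached only one after the other.

\begin{theorem}\label{thm:diff}
Let $k\geq3$ and $n\geq1$, and let $\cM$ be a large enough monadic expansion of a standard model. Suppose that, for some well-ordering of the indexes, $\diff(a,b)$ is the least member of $\Delta(a,b)$ if $a\neq b$, and the least index if $a=b$. Suppose that every other symbol is choice-free and has width less than $k$. Then every interpolant for $A_n,B_n$ over $\cM$ has \diff-depth at least $n$ and contains at least $2^{n-1}$ occurrences of \diff.
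\end{theorem}
\begin{proof}
Choose the blocks so that all indexes of block $g$ precede all indexes of block $g+1$. We start with an observation about templates.

\smallskip\noindent\textbf{Claim 1.} \emph{Let $\sigma,\tau$ be $S$-templates of sort \ARRAY. Then $\diff(\sigma^x,\tau^x)$ does not depend on $x$. If this index is hidden, it lies in the first block outside $S$.}

On the indexes that are not hidden, neither array depends on $x$. On the hidden indexes, each array follows a constant rule or a column rule, because its values are elements. Two different rules of these forms disagree at every hidden index: constants lie in $\UU_S$, while column $j$ takes hidden values of kind $j$. Therefore $\Delta(\sigma^x,\tau^x)$ does not depend on $x$, and it contains either all hidden indexes or none. The same is true of $\II$, whose least member is returned when there is no difference. This proves Claim~1.

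\smallskip
Call a term with head symbol \diff a \emph{\diff-term}. Say that it \emph{hits} block $g$ if its value on the table of $x_A$ lies in block $g$. If we replace the outermost \diff-subterms of any term by index variables, we obtain a term to which Proposition~\ref{prop:terms} applies. Let $\theta$ be an interpolant for $A_n,B_n$ over $\cM$.

\smallskip\noindent\textbf{Claim 2.} \emph{Some \diff-subterm of $\theta$ hits block $n$.}

Suppose not, and put $S\equiv[n-1]$. The instances $x_A$ and $x_B$ agree on $S$, and the values at $x_A$ of all \diff-subterms lie in $\UU_S$.

We show by induction that each subterm $\diff(s,t)$ has the same value at $x_A$ and at $x_B$. By the induction hypothesis, this is true of the outermost \diff-subterms of $s$ and $t$. Proposition~\ref{prop:terms} then gives templates $\sigma,\tau$ such that $s,t$ have the values $\sigma^x,\tau^x$ at both instances $x\in\{x_A,x_B\}$. Claim~1 completes the induction step.

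One more application of Proposition~\ref{prop:terms} shows that the truth value of $\theta$ is given at both instances by the same scalar template. But $\theta$ is true on the table of $x_A$, which satisfies $A_n$, and false on the table of $x_B$, which satisfies $B_n$. This contradiction proves Claim~2.

\smallskip\noindent\textbf{Claim 3.} \emph{A \diff-term in $c_1,\dots,c_k$ that hits block $g$ has \diff-depth at least $g$ and contains at least $2^{g-1}$ occurrences of \diff.}

We use induction on the term $\diff(s,t)$. Let $S$ be the set of blocks hit by the outermost \diff-subterms of $s$ and $t$. If $g\in S$, the induction hypothesis for one of these subterms gives the claim.

Suppose that $g\notin S$. By Proposition~\ref{prop:terms}, the values of $s$ and $t$ at $x_A$ are values of $S$-templates. By Claim~1, $g$ is the first block outside $S$. Hence each of the blocks $1,\dots,g-1$ is hit by an outermost \diff-subterm of $s$ or $t$. These subterms have different values, so they occupy disjoint positions. By the induction hypothesis, the depth is at least $1+(g-1)$, and the number of occurrences is at least
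\[
1+\sum_{f=1}^{g-1}2^{f-1}=2^{g-1}.
\]
This proves Claim~3. The theorem follows from Claims~2 and~3.
\end{proof}

\begin{corollary}\label{cor:theories}
Let $T$ be a monadic choice-free extension of \AXEXT of width at most $r$, where $r\geq2$, and put $k\equiv r+1$.
\begin{enumerate}[{\rm(i)}]
\item $T$ does not have quantifier-free interpolation. Already the \AXEXT-constraints $A_1,B_1$ have no interpolant in $T$.
\item In $T\cup\AXDIFF$, where \diff is a new symbol, every interpolant for the constraints $A_n,B_n$, whose size is $O(k3^kn)$, has \diff-depth at least $n$ and length at least $2^{n-1}$.
\end{enumerate}
\end{corollary}
\begin{proof}
Take a large enough model as in Definition~\ref{def:extension}, well-order its indexes, and interpret \diff as in Theorem~\ref{thm:diff}. The result is a model of $T\cup\AXDIFF$, which gives (ii). An interpolant for $A_1,B_1$ in $T$ would have \diff-depth $0$, which gives (i).
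\end{proof}

Taking $T=\AXEXT$, we see that (ii) applies to every interpolation procedure for \AXDIFF, with three shared arrays. For fixed $k$, the bounds have the right order of growth on our problems, and no extra operation is needed to attain it.

\begin{proposition}\label{prop:upper}
Each of the pairs $A_n,B_n$ and $A'_n,B'$ has an interpolant in \AXDIFF with $N=3^kn$ distinct \diff-subterms, \diff-depth $N$, and length $2^{O(N)}$.
\end{proposition}
\begin{proof}
Form the terms $d_1,\dots,d_N$ of Section~\ref{subsec:iterated} for the arrays $c_1,c_2$. Both interpolants assert that $|\Delta(c_1,c_2)|=N$. The first adds that, for every $p$, the number of $q$ such that $d_p$ and $d_q$ have the same row is divisible by $3$. The second adds that the rows of $d_1,\dots,d_N$ are pairwise distinct. These formulae are interpolants by the proof of Lemma~\ref{lem:problems}. Each divisibility condition is a Boolean combination of $N$ row equalities, so even its disjunctive normal form respects the bound on length.
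\end{proof}

\begin{remark}
Theorem~\ref{thm:diff} remains true if arbitrary predicates on scalars are added, for instance the ordering of the indexes. Such a predicate sends scalar templates to a scalar template, so it satisfies the conclusion of Lemma~\ref{lem:closure}. Also, the proof uses only renamings that fix all scalars outside the blocks. In a model with room to spare, the operations may therefore depend on finitely many distinguished indexes and elements, such as a default value.
\end{remark}

\section{A Lower Bound for Arbitrary Skolem Functions}\label{sec:witness}

Theorem~\ref{thm:diff} exploits a particular interpretation of \diff. Other Skolem functions behave differently. For instance, a primitive symbol for the $p$-th difference of two arrays, as in~\cite{RR26}, makes nesting unnecessary on our problems. A specially designed function could also try to point directly to the relevant block, or use the index it returns to encode information about many blocks. We now show that, over finite sorts, many applications are needed whatever the functions do.

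Call a symbol a \emph{witness symbol} if it is not choice-free and its result is an index, an element, or a truth value. Nothing else is assumed about its interpretation.

\begin{theorem}\label{thm:witness}
Let $k\geq3$, and let $\cM$ be a large enough monadic expansion of a standard model with $m\equiv|\II|+|\EE|$ finite. Suppose that every symbol has width less than $k$ and is either choice-free or a witness symbol. Then every interpolant for $A'_n,B'$ over $\cM$ has
\[
\Omega\!\left(\frac{n}{4^k\log m}\right)
\]
distinct subterms whose head is a witness symbol.
\end{theorem}
\begin{proof}
Let $\theta$ be an interpolant over $\cM$. List its distinct subterms with a witness symbol at the head as $t_1,\dots,t_q$, so that subterms precede the terms containing them. We construct a protocol for disjointness.

Given $X_1,\dots,X_k\subseteq[n]$, define an instance $x$ by letting $x_j^g=1$ iff $g\in X_j$. By Lemma~\ref{lem:problems}, $\theta$ is true on $\uc^x$ iff $X_1\cap\dots\cap X_k=\emptyset$. Player $h$ knows every column of this table except $c_h^x$.

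The players evaluate $t_1,\dots,t_q$ in turn. They maintain the following invariant: after $p$ steps, the board determines the values of $t_1,\dots,t_p$, the set $S$ of blocks that contain one of these values, and the vectors $x^g$ for $g\in S$. Initially $S$ is empty.

Consider $t_{p+1}$. Each of its arguments is built with choice-free symbols from $c_1,\dots,c_k$ and $t_1,\dots,t_p$, and the values of $t_1,\dots,t_p$ lie in $\UU_S$. By Proposition~\ref{prop:terms}, the value of the argument is $\tau^x$ for an $S$-template $\tau$ that is determined by the board. Fewer than $k$ arguments are maps, so some column is mentioned by none of these templates. Let $h$ be the least such column. Player $h$ knows the values of all the arguments, and writes down the value of $t_{p+1}$, using at most $\lceil\log_2m\rceil$ bits. If this value lies in a block $g\notin S$, then player $1$ writes $x_2^g,\dots,x_k^g$, player $2$ writes $x_1^g$, and $g$ is added to $S$. This restores the invariant.

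After $q$ steps, Proposition~\ref{prop:terms} shows that the truth value of $\theta$ is a scalar template determined by the board. So the protocol decides disjointness, at a cost of at most $q(\lceil\log_2m\rceil+k)$. Since $m\geq3^k$, this is $O(q\log m)$. The bound on $q$ follows from Theorem~\ref{thm:ry}.
\end{proof}

For fixed $k$, the problem $A'_n,B'$ has $O(n)$ writes and $O(n)$ constants; its size is $O(n^2)$ because of the disequalities between elements. If $m$ is polynomial in $n$, the lower bound is $\Omega(n/\log n)$, whereas Proposition~\ref{prop:upper} uses $O(n)$ applications of \diff. On this problem, then, no Skolem functions of the kind considered can save more than a logarithmic factor over the function of~\cite{BGR12}.

\section{The Limits of the Lower Bounds}\label{sec:limits}

\subsection{Interpolants that do not depend on the choice}

Call a quantifier-free formula of \AXDIFF \emph{invariant} if it has the same truth value, under every assignment, in any two models of \AXDIFF that differ only in the interpretation of \diff. Formulae without \diff are invariant, as are the formulae $|\Delta(a,b)|=p$ of Section~\ref{subsec:iterated}. Boolean combinations of invariant formulae are invariant.

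We shall use one simple fact. If $\cN$ is a substructure of $\cM$ and both satisfy \AXEXT, then any interpretation of \diff on $\cN$ that satisfies~\eqref{eq:diff} extends to one on $\cM$. Indeed, the axiom constrains each pair of arrays separately.

\begin{theorem}\label{thm:invariant}
If $A$ and $B$ are invariant and $A\wedge B$ is \AXDIFF-unsatisfiable, then $A,B$ have an invariant interpolant in \AXDIFF.
\end{theorem}
\begin{proof}
Suppose that there is none. By compactness, $B$ is consistent with the set of invariant consequences of $A$ in the shared constants; let $\cM_2$ be a model of these formulae and of $B$. Again by compactness, $A$ is consistent with the set of invariant formulae in the shared constants that are true in $\cM_2$. So there are models $\cM_1\models A$ and $\cM_2\models B$ of \AXDIFF that satisfy the same invariant formulae in the shared constants. We shall modify them until they agree on \emph{all} quantifier-free formulae in the shared constants, which contradicts Theorem~\ref{thm:bgr}.

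\smallskip\noindent\emph{Matching the finite differences.}
The same pairs $a,b$ of shared arrays are cardinality dependent in the two models, with the same value of $|\Delta(a,b)|$. Let $\kappa$ be the invariant formula that states these finite values. For $s=1,2$, let $K_s$ be the finite set of indexes of $\cM_s$ that consists of the shared index constants and the members of $\Delta(a,b)$ for these pairs. Let $D$ be the set of terms that consists of the shared index constants and the first $|\Delta(a,b)|$ iterated differences of each of these pairs. Whenever $\kappa$ holds, the set of values of the terms in $D$ is independent of \diff. In $\cM_s$ this set is $K_s$.

Let the variables $w_1,\dots,w_l$ name the distinct members of $K_1$. Let $\delta(w_1,\dots,w_l)$ be the conjunction of all equalities and disequalities true in $\cM_1$ among the $w_p$, the shared index and element constants, and the terms $rd(a,w_p)$ with $a$ shared. The formula
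\[
\kappa\ \wedge\bigvee_{(t_1,\dots,t_l)\in D^l}\delta(t_1,\dots,t_l)
\]
is invariant and true in $\cM_1$, hence true in $\cM_2$. This gives an injection $\mu:K_1\to K_2$ that preserves $\delta$. By symmetry $|K_2|\leq|K_1|$, so $\mu$ is a bijection.

Let $V_s$ consist of the shared element constants and the entries of the shared arrays on $K_s$. By the choice of $\delta$, the map $\mu$ induces a bijection $V_1\to V_2$. Together, the two bijections respect the shared index and element constants and the entries of the shared arrays.

\smallskip\noindent\emph{Building isomorphic submodels.}
Take an infinite set $J$ of new indexes. For each cardinality dependence class $C$ of $\cM_s$, take a new element $e_C$. Let $\cM'_s$ be the standard model of \AXEXT over the indexes and elements of $\cM_s$ together with these new ones. Send an array $a$ of class $C$ to the function that agrees with $rd(a,-)$ on the old indexes and has the value $e_C$ on $J$. This map is injective by extensionality. It is an embedding for $rd$ and $wr$, because a write does not change the class of an array.

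Let $\cN_s$ be the following substructure of $\cM'_s$, in which we allow empty sorts. Its indexes are those of $K_s\cup J$. Its elements are those of $V_s$, together with the $e_C$ for the classes $C$ of shared arrays. Its arrays are obtained from the shared arrays by finitely many writes of these elements at these indexes.

The structure $\cN_s$ is extensional. Indeed, suppose that two of its arrays, obtained from the shared arrays $a$ and $b$, agree on $K_s\cup J$. Some index of $J$ is untouched by all their writes, so $a$ and $b$ belong to the same class. Then $\Delta(a,b)\subseteq K_s$, and the two arrays also agree outside $K_s\cup J$.

The arrays of $\cN_s$ can thus be identified with their restrictions to $K_s\cup J$. These are exactly the maps into the elements of $\cN_s$ that differ in finitely many places from the restriction of a shared array. Combine the bijections $K_1\to K_2$ and $V_1\to V_2$ with the identity on $J$ and with the correspondence between the classes of shared arrays. The result is an isomorphism $\cN_1\to\cN_2$ that respects all shared constants.

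\smallskip\noindent\emph{Reinterpreting \diff.}
Choose an interpretation of \diff on $\cN_1$ that satisfies~\eqref{eq:diff}, transport it to $\cN_2$, and extend the two interpretations to $\cM'_1$ and $\cM'_2$. These models now satisfy the same quantifier-free formulae in the shared constants.

The formula $A$ would be true in $\cM'_1$ under any extension of the original \diff of $\cM_1$, because it is quantifier-free. By invariance, it is also true under the new interpretation. In the same way, $B$ is true in $\cM'_2$. An interpolant given by Theorem~\ref{thm:bgr} is therefore true in $\cM'_1$ and false in $\cM'_2$, a contradiction.
\end{proof}

Introduce a predicate $R_\theta$ for every invariant formula $\theta$. Let \AXINV be the set of sentences without \diff that follow from \AXDIFF and the definitions $\forall\underline w\,(R_\theta(\underline w)\leftrightarrow\theta(\underline w))$.

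\begin{corollary}\label{cor:inv}
\AXINV is a monadic choice-free extension of \AXEXT with no new sorts. It has quantifier-free interpolation, and its quantifier-free satisfiability problem is decidable.
\end{corollary}
\begin{proof}
Every standard model expands to a model of \AXINV. A renaming transports one interpretation of \diff to another, so each $R_\theta$ is choice-free. Unfolding the predicates turns a quantifier-free formula of \AXINV into an invariant formula, and this preserves and reflects satisfiability. Decidability now follows from Theorem~\ref{thm:bgr}. Interpolation follows from Theorem~\ref{thm:invariant}, since an invariant interpolant $\theta$ can be written as an atom with predicate $R_\theta$.
\end{proof}

Thus \AXEXT has bounded width and no choice, \AXDIFF has bounded width and interpolation, and \AXINV has interpolation and no choice. Corollary~\ref{cor:theories} shows that no monadic extension has all three properties.

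\subsection{The other hypotheses}

Each of the remaining restrictions is needed for our problems to be hard.
\begin{enumerate}[(i)]
\item \emph{Width less than $k$.} The statement that a table satisfies $A_n$ is a choice-free predicate of width exactly $k$, and it is an interpolant for $A_n,B_n$.
\item \emph{Monadic sorts.} Suppose that there is a sort of binary relations on indexes. One operation turns an array $a$ into the relation $\{(i,i')\mid a(i)=a(i')\}$, and another intersects two relations. Together they compute the relation ``has the same row as'' without making a choice. A ternary predicate on this relation, $c_1$, and $c_2$ then tests multiplicities modulo $3$.
\item \emph{Symmetry of the elements.} Suppose that $\EE$ is infinite and carries an injective pairing function. Its pointwise extension to arrays has width $2$ and commutes with all permutations of the indexes. It merges the $k$ columns into one, after which a ternary predicate again suffices. Theorem~\ref{thm:diff} therefore concerns arrays over an unspecified element sort, as in~\cite{BGR12}. It does not cover arbitrary pointwise operations on a particular data type.
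\item \emph{Finite sorts in Theorem~\ref{thm:witness}.} Suppose that $\II$ and $\EE$ are countably infinite. A witness symbol of width $3$ can return an index that encodes the restriction of $c_j$ to $\Delta(c_1,c_2)$ when this set is finite, and a reserved index otherwise. One predicate on the $k$ resulting indexes is then an interpolant.
\end{enumerate}

\section{Related work and Conclusions}\label{sec:related}

Our question comes from the study of interpolation for arrays, and our methods are related to those of finite model theory. We discuss the two areas in turn.

\subsection{Interpolation}

The failure of quantifier-free interpolation for \AXEXT appears in~\cite{McM05,KMZ06}, with a counterexample attributed to Jhala. Corollary~\ref{cor:theories}(i) extends this failure from the signature $\{rd,wr\}$ to all monadic choice-free extensions of bounded width. It needs new examples, since counting solves the old one.

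The positive result of~\cite{BGR12} was obtained again, with other algorithms, by Totla and Wies~\cite{TW16} and by Hoenicke and Schindler~\cite{HS18}. The latter paper is the closest earlier work on the size of array interpolants. Its interpolants for array lemmas have quadratic size, or exponential size in the case of extensionality lemmas, and it gives examples to show that these bounds are attained. Those bounds concern a fixed vocabulary and allow subterms to be shared. Our exponential bound is of a different kind. It disappears under sharing, but, like the bound on depth, it holds for pure \AXEXT-constraints against every monadic choice-free vocabulary of width less than $k$.

Later work has changed or enriched the Skolem function. Ghilardi, Gianola, and Kapur~\cite{GGK21} let \diff return the greatest difference in an ordered index sort. Hoenicke and Schindler~\cite{HS19} show that \diff does not close the array property fragment under interpolation. Raya and Ringeissen~\cite{RR26} obtain interpolation for combinatory array logic by means of iterated \diff symbols. They also obtain uniform interpolation, without \diff, for the simple flat array fragment. That fragment has sets of indexes and cardinalities, but its atoms do not compare the entries at two different indexes. Our problems rely on exactly such comparisons, and show that sets and cardinalities no longer suffice in their presence. As far as we know, the earlier negative results each concern a particular array language, and none applies to arbitrary Skolem functions as Theorem~\ref{thm:witness} does.

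The proof of Theorem~\ref{thm:invariant} uses Theorem~\ref{thm:bgr}. It also uses the technique, from the amalgamation proof in~\cite{BGR12}, of extending arrays to new indexes according to their cardinality dependence classes.

\subsection{Choice and symmetry}

Commutation with renamings is the genericity condition of Chandra and Harel~\cite{CH80} for database queries. The idea of hiding a linear relation from every bounded view of a structure goes back to Cai, F\"urer, and Immerman~\cite{CFI92}, and Hella~\cite{Hel96} used it against all generalized quantifiers of bounded arity. Our blocks are a simple construction in this tradition. Describing an object through the atoms that must be fixed in order to fix it is the method of supports, which Blass, Gurevich, and Shelah~\cite{BGS99} applied to choiceless computation.

Two points are specific to the present setting. The first is Lemma~\ref{lem:closure}, which prevents information about several columns from accumulating in a term of any size. The second is that each column of a block is controlled by a single bit, which lets the same tables encode disjointness.

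Invariant use of a choice operator has been studied by Blass and Gurevich~\cite{BG00}, and Otto~\cite{Ott00} proved that it increases the expressive power of first-order logic on finite structures. Corollary~\ref{cor:theories} and Theorem~\ref{thm:invariant} exhibit a similar phenomenon for quantifier-free array formulae.

\subsection{Conclusions and Future Work}

Among monadic extensions of bounded width, a symbol that makes choices is indispensable for the interpolation theorem of~\cite{BGR12}. Choice-free operations do not remove the linear nesting of \diff or the exponential length of unshared interpolants. Over finite sorts, other index- or element-valued Skolem functions must still be applied almost linearly often when the sorts have polynomial size.

Two quantitative questions remain open. The first is whether other problems allow the factor $\log m$ to be removed from Theorem~\ref{thm:witness} when $m$ is polynomial in $n$. The second concerns the width needed when no choice is made. Since $A_1,B_1$ have size $O(k3^k)$, Theorem~\ref{thm:diff} shows that in any monadic choice-free extension, some problems of size $s$ require symbols of width $\Omega(\log s)$. In \AXINV, width $O(s)$ always suffices. We do not know where the truth lies between these bounds.

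\end{document}
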